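\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\ft}{\mathfrak t}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\sq}{\mathsf q}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
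\newcommand{\bv}{\mathbf v}
\newcommand{\bg}{\mathbf g}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\ts}{\widetilde\sigma}
\newcommand{\sic}{\sigma_{\mathrm c}}

\title{\bf Counting Spikes at and below the BBP Threshold When the Noise Covariance Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the noise spectrum of a large covariance matrix is unknown, the number of spikes is usually estimated by counting the sample eigenvalues beyond an estimate of the bulk edge. This requires the spikes to exceed the Baik--Ben Arous--P\'ech\'e (BBP) threshold. We show that the problem itself does not require this, and we find its exact boundary. Let the dimension be comparable to the sample size $n$, and let all population eigenvalues be bounded above and below. The noise eigenvalues are unknown and stay a fixed distance below the threshold. There are fewer than $r_0$ spikes, where $2\le r_0=o(n/\log^6n)$, and none lies more than $\ft\ge0$ below the threshold. For centered Gaussian data, the number of spikes can be recovered exactly with probability tending to one, uniformly over this class, if and only if $\ft\log n\log r_0\to0$. If this product tends to a small $\varepsilon>0$, with $r_0$ fixed or diverging, the minimax error probability is of order $\varepsilon^{1/16}/\sqrt{\log(1/\varepsilon)}$. The upper bounds hold for all data generated from i.i.d.\ standardized entries with bounded moments. The estimator is a weighted average of bias-corrected log-determinants.
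\end{abstract}

\section{Introduction}

Choosing the number of components is the first step in most uses of principal component analysis. In the spiked model \cite{J01} the choice is governed by the BBP transition \cite{BBP}. A spike above a critical size sends a sample eigenvalue out of the bulk, and a spike below that size does not. Most estimators therefore place a cutoff on the scree plot near the edge of the bulk. The hard case is a general unknown noise covariance, because the edge and the critical size are then unknown too.

Ding, Hu and Xie \cite{DHX} treat this case with a bias-corrected multiplier bootstrap. Their cutoff recovers a fixed number of spikes if every spike exceeds the threshold by $n^{-1/6+\kappa}$. They compare this margin with $n^{-1/3+\kappa}$, the scale at which outliers first appear. We ask what margin is really needed, by any method. The answer is that the margin can be negative.

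To state the problem, suppose we observe $n$ independent vectors
\begin{equation}\label{eq:model}
\by_j=\Sigma^{1/2}\mathbf z_j\in\R^p,\qquad Q=\frac1n\sum_{j=1}^n\by_j\by_j^\top,\qquad \phi=p/n,
\end{equation}
where $\mathbf z_j$ has i.i.d.\ entries of mean zero and variance one. As in \cite{DHX}, $\Sigma$ is obtained from a noise covariance $\Sigma_0$ by replacing its $r$ largest eigenvalues with spikes:
\begin{equation}\label{eq:spiked}
\Sigma_0=\sum_{i=1}^p\sigma_i\bv_i\bv_i^\top,\qquad \Sigma=\sum_{i=1}^p\ts_i\bv_i\bv_i^\top,\qquad \ts_i=\sigma_i\ \text{ for }i>r,
\end{equation}
with $\sigma_1\ge\dots\ge\sigma_p>0$. The BBP threshold, written $-\mathsf b^{-1}$ in \cite{DHX}, is the unique $\sic>\sigma_1$ with
\begin{equation}\label{eq:threshold}
\frac1n\sum_{i=1}^p\frac{\sigma_i^2}{(\sic-\sigma_i)^2}=1 .
\end{equation}
The goal is to recover $r$ exactly without knowing $\Sigma_0$, the spike sizes or the law of the entries.

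Section \ref{sec:lit} reviews earlier work, and Section \ref{sec:overview} describes the results.

\subsection{Summary of related literature}\label{sec:lit}

One line of work counts spikes above the threshold. It includes tests based on eigenvalue gaps \cite{O09,PY14,DY22}, parallel analysis \cite{DO19}, bulk matching \cite{KML23}, information criteria \cite{HZGZ}, a Lanczos method \cite{ADT} and the bootstrap cutoff of \cite{DHX}. These methods rely on outliers, which are known to be present once the margin is at least $n^{-1/3+\kappa}$ \cite{BKYY,DY21}. For white noise, a spike that is the same distance below the threshold does not change the limit law of the largest eigenvalues \cite{BKYY}.

A second line studies spikes at or below the threshold when the noise is known, at least up to scale. For a fixed subcritical spike, the likelihood ratio test has nontrivial power but is not consistent \cite{OMH,JO20}. Dobriban \cite{D17} finds optimal linear spectral statistics for a general known bulk. Jung, Chung and Lee \cite{JCL} use such statistics to estimate the rank when the spikes have a given common size. In the critical window, the log-likelihood ratio has variance of order $\log n$ \cite{JKOP}, so that consistent detection is possible; see also \cite{GL25}. These statistics are centered by a quantity of order $n$ that depends on the noise spectrum and must be known to within $O(1)$. We know of no earlier estimator shown to be consistent at or below the threshold when the noise spectrum is unknown.

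Our methods draw on a third group of papers. Estimating the population spectrum by inverting the Marchenko--Pastur equation goes back to Girko \cite{Gir}, El Karoui \cite{EK08} and Mestre \cite{M08}. The mean and covariance in Theorem \ref{thm:clt} are those of \cite{BS04,NY16}; we need a version that allows the spectral parameters to approach the real axis, and we prove it by the characteristic function method \cite{LP09}. The link with the Gaussian free field is known for Wigner and Wishart matrices \cite{Bor14,DP18}. Spreading a test function over many scales to reduce its variance is the idea behind number rigidity \cite{GP17}. The lower bound uses two mixtures whose effects nearly cancel, as in the moment matching method \cite{CL11}.

\subsection{Main results and novelties}\label{sec:overview}

We consider the class of Definition \ref{def:class}. The population eigenvalues are bounded above and below, the noise eigenvalues stay a fixed distance below $\sic$, there are fewer than $r_0$ spikes, and each spike is at least $\sic-\ft$. Put
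\begin{equation}\label{eq:eps}
\varepsilon_n=\ft\,\log n\,\log r_0 .
\end{equation}
For Gaussian data with $p\asymp n$ and $2\le r_0=o(n/\log^6n)$, Corollary \ref{cor:minimax} shows that
\[
r\text{ can be estimated uniformly consistently}\quad\Longleftrightarrow\quad\varepsilon_n\to0 .
\]
If $\varepsilon_n$ tends to a small $\varepsilon$ and $r_0$ is fixed or diverges, the best error probability is of order $\varepsilon^{1/16}/\sqrt{\log(1/\varepsilon)}$.

The positive half (Theorem \ref{thm:upper}) holds for any entry distribution with bounded moments. Taking $\ft=0$, it counts up to $o(n/\log^6n)$ spikes exactly, with no margin above the threshold and no separation between spikes. For a bounded number of spikes, it reaches a distance $o(1/\log n)$ below the threshold. This is far outside the critical window of width $n^{-1/3}$.

The negative half (Theorem \ref{thm:lower}) compares all estimators that use the full data. It persists even if all but $n^{1/10}$ of the noise eigenvalues are known to equal one. For example, if $\ft\log n\to\infty$, no test between zero spikes and one spike is uniformly better than a coin toss. This contrasts with the nontrivial power available when the noise is known \cite{OMH,D17}.

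The results are asymptotic. The constants in the estimator are not tuned and its error decays slowly, so we make no claim about moderate sample sizes and report no simulations.

Section \ref{sec:proc} defines the estimator. Section \ref{sec:theory} states the theorems and outlines the proofs. The supplement gives the proofs in full.

\section{The proposed procedure}\label{sec:proc}

The procedure uses the upper bound $r_0$, the constant $\tau$ of Assumption \ref{ass:X}, and a number $L\ge1$ that controls the error probability. With $\delta>0$ the small absolute constant fixed in Section \ref{app:notation}, set
\begin{equation}\label{eq:tuning}
K=\lceil10\tau^{-2}\log n\rceil,\qquad N=\lceil10\delta^{-1}\log_2r_0\rceil,\qquad w=\max\{(r_0/n)^{1/3},n^{-\delta}\}.
\end{equation}
Logarithms and arguments take their principal values, and $\C_+$ is the upper half-plane.

\subsection{A bias-corrected estimator of the population counting function}

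For $u\in\C_+$, the function
\[
\Theta(u)=\frac1\pi\sum_{i=1}^p\arg(u-\ts_i)
\]
is a smoothed count of the population eigenvalues to the right of $\Re u$. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of the $n\times n$ matrix $(\by_i^\top\by_j/n)$, whose nonzero eigenvalues are those of $Q$. Put $\widehat m(z)=n^{-1}\sum_j(\mu_j-z)^{-1}$. The equation $\widehat m(z)=-1/u$ has finitely many solutions, all in $\C_+$. Let $\widehat z=\widehat z(u)$ be one with the largest imaginary part, and define
\begin{equation}\label{eq:Thetahat}
\widehat\Theta(u)=\frac1\pi\Big[\sum_{j=1}^n\arg(\widehat z-\mu_j)-n\Im\frac{\widehat z}{u}+(p-n)\arg u+\frac12\arg\big(u^2\widehat m'(\widehat z)\big)\Big].
\end{equation}
The last term corrects a bias of order one. This estimator is accurate only in part of the plane, and that part contains no real point near the threshold when there are critical spikes. So we cannot read off $r$ at a single point, and we average $\widehat\Theta$ against a signed measure instead.

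\subsection{The weights and their construction}

On the closed right half-plane define
\begin{equation}\label{eq:W}
J(\lambda)=\exp\Big\{-\lambda\Big(\frac{N\lambda}{1+N\lambda}\Big)^N\Big\},\qquad
W(\zeta)=\frac1L\int_K^{Ke^L}J\big(\xi\log(1+\zeta)\big)\frac{d\xi}{\xi}.
\end{equation}
The function $W$ is very close to $1$ near the origin and negligible at any fixed distance from it. Fix a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For $y\ge0$ put
\begin{equation}\label{eq:v}
v(x+\ii y)=\Im W(|x|-\ii y)\,\big[1-\chi(x/w)\chi(2-y/w)\big].
\end{equation}
Let $\nu=-\Delta v$ on $\C_+$, in the sense of distributions. It is a finite signed measure. It has line density $-2\Im W'(-\ii y)$ on the imaginary axis, has an area density on the strip $\{x\ge0,\ y\le2w\}$, and vanishes elsewhere. Let $\nu_\cU$ be its restriction to
\[
\cU=\{x+\ii y:\ 0\le x\le1,\ w\le y\le1\}.
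\]

\subsection{Counting the spikes}

\begin{enumerate}
\item Let $\widehat x$ be the largest $x\in w\mathbb Z\cap[0,2\tau^{-2}]$ with $\Im\widehat z(x+\ii w)\le w^2$, or $0$ if there is none. Estimate the threshold by $\widehat\sigma=\widehat x+(C_1+1)w$, where $C_1=\lceil4\tau^{-4}\rceil$.
\item Compute $T(\widehat\sigma)$, where
\begin{equation}\label{eq:T}
T(s)=\int\widehat\Theta(s+u)\,\nu_\cU(du).
\end{equation}
\item Let $\widehat r_L$ be the integer nearest to $T(\widehat\sigma)$.
\end{enumerate}

\begin{remark}\rm
A population eigenvalue at distance $d$ below $\widehat\sigma$ contributes about $W(d)$ to $T$, and one above $\widehat\sigma$ contributes about $1$. The choice of $K$ makes the total contribution of the noise eigenvalues negligible, so the noise spectrum is never estimated. The choice of $N$ keeps the total error over $r_0$ spikes small. These two requirements produce the two logarithms in \eqref{eq:eps}.
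\end{remark}

\section{Theoretical justification}\label{sec:theory}

\begin{assumption}\label{ass:X}
There is a constant $0<\tau\le1/4$ such that $\tau\le\phi\le\tau^{-1}$. The entries $z_{ij}$ of the vectors $\mathbf z_j$ are real and i.i.d., with mean $0$, variance $1$ and $\E|z_{11}|^k\le C_k$ for every $k$, where $C_k$ does not depend on $n$. We write $\kappa_4=\E z_{11}^4-3$.
\end{assumption}

\begin{definition}\label{def:class}\rm
For an integer $r_0\ge2$ and $\ft\ge0$, both allowed to depend on $n$, let $\mathcal C(r_0,\ft)$ be the set of models \eqref{eq:spiked} such that
\begin{enumerate}[(i)]
\item $\tau\le\sigma_p\le\sigma_1\le\tau^{-1}$ and $\sigma_1\le(1-\tau)\sic$;
\item $0\le r<r_0$, and $\max\{\tau,\sic-\ft\}\le\ts_i\le\tau^{-1}$ for $1\le i\le r$.
\end{enumerate}
\end{definition}

Condition (i) is the usual regularity condition on the right edge \cite{KY17}. It places no restriction on the eigenvectors or on the shape of the rest of the spectrum.

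\subsection{Some background in random matrix theory}

All objects in this subsection refer to the full matrix $\Sigma$, spikes included. Let
\[
\psi(u)=u+\frac un\sum_{i=1}^p\frac{\ts_i}{u-\ts_i}.
\]
For each $z\in\C_+$ there is a unique $u=u(z)\in\C_+$ with $\psi(u)=z$. Moreover, $m(z)=-1/u(z)$ is the Stieltjes transform of a compactly supported probability measure $\varrho$ on $[0,\infty)$; see \cite[Lemma 2.2]{KY17}. Its mean is $n^{-1}\tr\Sigma$. We extend $u$ and $m$ to the lower half-plane by conjugation. Put
\[
B(u)=\Sigma(u-\Sigma)^{-1},\quad \fa(u,u^\circ)=\frac1n\tr B(u)B(u^\circ),\quad \fb(u,u^\circ)=\frac1n\sum_{i=1}^pB_{ii}(u)B_{ii}(u^\circ).
\]
Direct calculation gives
\begin{equation}\label{eq:psi}
\psi(u)-\psi(u^\circ)=(u-u^\circ)\big(1-\fa(u,u^\circ)\big),\qquad \Im\psi(u)=\big(1-\fa(u,\bar u)\big)\Im u .
\end{equation}
Thus $u(\cdot)$ maps $\C_+$ onto $\{u\in\C_+:\fa(u,\bar u)<1\}$. By Cauchy--Schwarz, $|\fa(u(z),u(z^\circ))|<1$ for all nonreal $z,z^\circ$. We also need the identity
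\begin{equation}\label{eq:logdet}
\sum_{i=1}^p\log(u-\ts_i)=n\int\log(z-x)\varrho(dx)+n\Big(1-\frac zu\Big)+(p-n)\log u,\qquad u=u(z).
\end{equation}
Both sides have the same $z$-derivative, because $\sum_i(u-\ts_i)^{-1}=n\psi(u)/u^2+(p-n)/u$. Their difference tends to $0$ as $z\to\ii\infty$.

\subsection{Asymptotic normality of log-determinants}

With $u=u(z)$ and $u^\circ=u(z^\circ)$, define
\begin{gather*}
\cL(z)=\sum_{j=1}^n\log(z-\mu_j)-n\int\log(z-x)\varrho(dx),\\
\mathsf m(z)=\tfrac12\log\big(1-\fa(u,u)\big)-\tfrac{\kappa_4}2\fb(u,u),\qquad
\mathsf c(z,z^\circ)=-2\log\big(1-\fa(u,u^\circ)\big)+\kappa_4\fb(u,u^\circ).
\end{gather*}
Let $\ell=n^{5\delta}$ and $\cD=\{z:1+|z|\le\ell|\Im z|\}$. For a measure, $\|\cdot\|$ denotes total variation.

\begin{theorem}\label{thm:clt}
Suppose Assumption \ref{ass:X} holds and $\Sigma$ is any positive definite matrix with $\|\Sigma\|\le\tau^{-1}$. Let $\gamma$ be a deterministic complex measure with compact support in $\cD$, such that $\|\gamma\|\le\ell$ and $\gamma(\{\bar z:z\in S\})=\overline{\gamma(S)}$ for Borel sets $S$. Put $\mathfrak M=\int\mathsf m\,d\gamma$ and $\mathfrak V=\iint\mathsf c\,d\gamma\,d\gamma$. Then $\mathfrak V\ge0$, and for every fixed $\lambda\in\R$,
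\[
\E\exp\Big\{\ii\lambda\Big(\int\cL\,d\gamma-\mathfrak M\Big)\Big\}=e^{-\lambda^2\mathfrak V/2}+o(1),
\]
uniformly in $\Sigma$, $\gamma$ and the law of the entries.
\end{theorem}

No regularity of the edge is assumed here. This matters because many critical spikes make the edge of $\varrho$ irregular.

\subsection{Accuracy and optimality of the procedure}

\begin{theorem}\label{thm:upper}
Suppose Assumption \ref{ass:X} holds and $2\le r_0=o(n/\log^6n)$. There are constants $c,C,L_0>0$, depending only on $\tau$, with the following property. If $L\ge L_0$ is fixed and $\limsup\varepsilon_n\le ce^{-L}$, then
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\ \sup_{\mathcal C(r_0,\ft)}\Pb(\widehat r_L\ne r)\le CL^{-1/2}e^{-L/16}.
\end{equation}
If $\varepsilon_n\to0$, there is a sequence $L_n\to\infty$ such that $\sup_{\mathcal C(r_0,\ft)}\Pb(\widehat r_{L_n}\neq r)\to0$. Both statements are uniform over entry distributions with given bounds $C_k$.
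\end{theorem}

For Gaussian entries, define the minimax error probability
\[
\mathfrak R_n=\inf_{\widehat r}\ \sup_{\mathcal C(r_0,\ft)}\Pb(\widehat r\neq r),
\]
where the infimum is over all, possibly randomized, functions of $\by_1,\dots,\by_n$. Let $\overline\Phi$ be the standard normal upper tail, and write $\log_+=\max\{\log,0\}$.

\begin{theorem}\label{thm:lower}
Suppose Assumption \ref{ass:X} holds with Gaussian entries, and let $2\le r_0\le p$ be fixed or tend to infinity. If $\liminf\varepsilon_n\ge\varepsilon>0$, then
\[
\liminf_{n\to\infty}\mathfrak R_n\ge\overline\Phi\Big(\tfrac12\sqrt{V(\varepsilon)}\Big),\qquad V(\varepsilon)=\frac{\frac12\log_+(1/\varepsilon)+C}{(1+c\varepsilon)^2}.
\]
The constants $c,C>0$ depend only on $\tau$ and, if it is fixed, on $r_0$. The bound still holds if the class is restricted to two consecutive values of $r$ and to matrices $\Sigma_0$ with all but $n^{1/10}$ eigenvalues equal to $1$.
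\end{theorem}

\begin{corollary}\label{cor:minimax}
Suppose Assumption \ref{ass:X} holds with Gaussian entries, and $2\le r_0=o(n/\log^6n)$.
\begin{enumerate}[(i)]
\item $\mathfrak R_n\to0$ if and only if $\varepsilon_n\to0$.
\item If $\varepsilon_n\to\infty$, then $\liminf\mathfrak R_n\ge1/2$.
\item Let $r_0$ be fixed or tend to infinity, and let $\varepsilon_n\to\varepsilon\in(0,\varepsilon_0]$. Then
\[
c\,\frac{\varepsilon^{1/16}}{\sqrt{\log(1/\varepsilon)}}\le\liminf\mathfrak R_n\le\limsup\mathfrak R_n\le C\,\frac{\varepsilon^{1/16}}{\sqrt{\log(1/\varepsilon)}} .
\]
Here $\varepsilon_0,c,C>0$ depend only on $\tau$ and, if it is fixed, on $r_0$.
\end{enumerate}
\end{corollary}

\begin{remark}\rm
We do not know whether the restriction $r_0=o(n/\log^6n)$ can be relaxed. It ensures that $(r_0/n)^{1/3}$, the distance over which the spikes can deform the set $\{\fa(u,\bar u)<1\}$, is negligible compared with $1/(\log n\log r_0)$. The lower bound is claimed only for Gaussian data.
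\end{remark}

\subsection{Proof strategies}

Let $g(u,u^\circ)=\log|(u-\bar u^\circ)/(u-u^\circ)|$ be the Green function of $\C_+$. Apart from a fourth-cumulant term, Theorem \ref{thm:clt} and \eqref{eq:psi} show that the error $\widehat\Theta-\Theta$ has covariance
\[
\pi^{-2}\big[g(u,u^\circ)-g(\psi(u),\psi(u^\circ))\big].
\]
The subtracted kernel is positive definite. Dropping it gives a variance bound that does not involve $\Sigma$, namely $\frac2\pi\iint|\nabla v|^2$ for the statistic \eqref{eq:T}. The function $W$ must fall from $1$ to $0$ between the scales $\ft\log r_0$ and $1/\log n$. Spreading this fall evenly over the $L\approx\log(1/\varepsilon_n)$ available logarithmic scales gives variance about $2/L$. An error of size $1/2$ then has probability about $e^{-L/16}$.

For the lower bound, we multiply the law of a white Gaussian sample by factors $\det(I-Q/z)^{-1/2}$. Each factor is a Gaussian integral, so the resulting law is, up to a truncation, a mixture of Gaussian models. A factor with $z$ just above the edge creates one slightly subcritical spike. A factor with $z<0$ lowers one noise eigenvalue. We choose two products whose numbers of spikes differ by one and whose logarithms nearly cancel. The choice comes from the residues of an explicit rational function. The log-likelihood ratio is asymptotically normal with variance about $\frac12\log(1/\varepsilon_n)$ at most, and this gives the same exponent $1/16$.

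\clearpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Some preliminary results in random matrix theory}

\subsection{Notation and resolvent estimates}\label{app:notation}

In this subsection and in Section \ref{app:clt}, $\Sigma$ is as in Theorem \ref{thm:clt}. The letter $D$ denotes an absolute constant that may grow from line to line. Only finitely many values of $D$ occur, and none depends on $\delta$. We fix $\delta\in(0,1/100)$ so small that $\ell^D\le n^{1/10}$ for all of them. We write $X=O_*(a)$ if $\|X\|_{L^q}\le C_q\ell^Da$ for every $q\ge1$. Throughout, $n$ is sufficiently large.

For $z\in\cD$, put $\bx_j=n^{-1/2}\by_j$ and
\begin{gather*}
G=(Q-z)^{-1},\quad G_j=(Q-\bx_j\bx_j^\top-z)^{-1},\quad A=(I+m\Sigma)^{-1},\quad M=n(\widehat m-m)=-\cL',\\
\beta_j=\frac1{1+\bx_j^\top G_j\bx_j},\quad b_j=\frac1{1+n^{-1}\tr G_j\Sigma},\quad \sq_j(H)=\bx_j^\top H\bx_j-\frac1n\tr H\Sigma .
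\end{gather*}
If $s$ is the Stieltjes transform of a positive measure on $[0,\infty)$, then $\Im(zs)$ is zero or has the sign of $\Im z$. Hence $|1+s|\ge|\Im z|/|z|$. If the measure is a probability measure with mean at most $C$, Jensen's inequality gives $|s|\ge|\Im z|/(|z|+C)^2$. Therefore, deterministically,
\begin{equation}\label{eq:det}
\begin{gathered}
|z|^{-1}+|\beta_j|+|b_j|+\|A\|=O_*(1),\qquad 1/m=O_*(|z|),\\
\|G\|+\|G_j\|+|m'/m|=O_*(|z|^{-1}).
\end{gathered}
\end{equation}
Let $\E_j$ denote expectation over $\bx_j$ alone. For $H,H^\circ$ independent of $\bx_j$,
\begin{gather}
(\E_j|\sq_j(H)|^q)^{1/q}\le C_q\|H\|_F/n,\label{eq:ld}\\
\begin{split}
n^2\E_j[\sq_j(H)\sq_j(H^\circ)]={}&\tr H\Sigma(H^\circ+H^{\circ\top})\Sigma\\
&+\kappa_4\sum_i(\Sigma^{1/2}H\Sigma^{1/2})_{ii}(\Sigma^{1/2}H^\circ\Sigma^{1/2})_{ii}.
\end{split}\label{eq:qcov}
\end{gather}
The first is the standard moment bound for quadratic forms \cite[Lemma B.26]{BS10}, and the second follows by expansion. We also have
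\begin{equation}\label{eq:SM}
G=G_j-\beta_jG_j\bx_j\bx_j^\top G_j,\qquad G\bx_j=\beta_jG_j\bx_j,\qquad\beta_j=b_j-b_j\beta_j\sq_j(G_j).
\end{equation}
These give $I+zG=\sum_j\beta_j\bx_j\bx_j^\top G_j$ and $\sum_j\beta_j=-nz\widehat m$. Consequently, for every matrix $H$,
\begin{equation}\label{eq:loop}
\tr H+z\tr GH(I+\widehat m\Sigma)=\sum_{j=1}^n\mathsf D_j(H),
\end{equation}
where
\[
\mathsf D_j(H)=\beta_j\Big(\bx_j^\top G_jH\bx_j-\frac1n\tr GH\Sigma\Big)=\beta_j\sq_j(G_jH)+\frac{\beta_j^2}n\,\bx_j^\top G_jH\Sigma G_j\bx_j .
\]

\begin{lemma}\label{lem:apriori}
For $z\in\cD$, deterministic $H$ with $\|H\|\le1$, and deterministic unit vectors $\mathbf a,\mathbf b$,
\[
M(z)=O_*(|z|^{-2}),\qquad\tr(zG+A)H=O_*(1),\qquad\mathbf a^\top(zG+A)\mathbf b=O_*(n^{-1/2}).
\]
The same holds with $4\ell$ in place of $\ell$ in the definition of $\cD$.
\end{lemma}

\subsection{Tools for the lower bound}

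\begin{lemma}\label{lem:norm}
For Gaussian data, any $u>\|\Sigma\|$ and any $s>0$,
\[
\Pb\big(\sqrt{\mu_1}>\sqrt{\psi(u)}+s\big)\le\exp\big(-ns^2/(2\|\Sigma\|)\big).
\]
\end{lemma}

\begin{lemma}\label{lem:laplace}
Let $\Psi$ be a $C^2$ function of a standard Gaussian vector, with $|\nabla\Psi|\le a$ and $\|\nabla^2\Psi\|\le b$. Then
\[
\big|\log\E e^\Psi-\E\Psi-\tfrac12\Var\Psi\big|\le a^2b .
\]
Moreover, $\E[e^\Psi\mathbf 1_S]/\E e^\Psi\le e^{a^2}\Pb(S)^{1/2}$ for every event $S$.
\end{lemma}

\begin{lemma}\label{lem:round}
Let $\alpha$ be a signed measure on a compact interval $I$ whose total mass is an integer, and let $0<\epsilon<1$. There is a finite integer combination $\alpha'$ of point masses in $I$, with the same total mass, such that for all $F\in C^2(I)$,
\[
\|\alpha'\|\le C(1+\|\alpha\|)^2/\epsilon,\qquad\Big|\int F\,d(\alpha-\alpha')\Big|\le\epsilon|I|^2\sup_I|F''| .
\]
Here $C$ is an absolute constant.
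\end{lemma}

These four lemmas are proved in Section \ref{app:aux}.

\section{Technical proofs}

\subsection{Proof of Theorem \ref{thm:clt}}\label{app:clt}

By the symmetry of $\gamma$, the matrices $\int(n^{-1/2}B)^{\otimes k}d\gamma$ are real. The squared Frobenius norm of the $k$th one is $\iint\fa^k\,d\gamma\,d\gamma$. Keeping only the diagonal entries for $k=1$ gives $0\le\iint\fb\le\iint\fa$. Since $-\log(1-\fa)=\sum_k\fa^k/k$ and $\kappa_4\ge-2$, we get $\mathfrak V\ge0$.

Let $\mathsf e=\exp(\ii\lambda\int\cL\,d\gamma)$, which has modulus one. We compute $\E[\mathsf eM(z)]$ from \eqref{eq:loop} with $H=A$. A circle marks quantities evaluated at a second point $z^\circ\in\cD$.

\emph{The left side of \eqref{eq:loop}.} The equation $\psi(u)=z$ and its derivative give
\[
\tr A=p-n-nzm,\qquad z-n^{-1}\tr\Sigma A^2=-m/m'.
\]
Also $z\tr G=nz\widehat m+n-p$. By Lemma \ref{lem:apriori}, the left side of \eqref{eq:loop} is therefore
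\begin{equation}\label{eq:lhs}
M\big(z+n^{-1}z\tr GA\Sigma\big)=-\frac m{m'}M+O_*(n^{-1}|z|^{-1}).
\end{equation}

\emph{Two deterministic equivalents.} Put
\[
\Gamma_2(z,z^\circ)=-\frac m{m'}\,\partial_z\log\big(1-\fa(u,u^\circ)\big),\qquad\Gamma_4(z,z^\circ)=\frac m{m'}\,\partial_z\fb(u,u^\circ).
\]
We claim that, with errors $O_*(n^{-1/2}|z|^{-1})$,
\begin{equation}\label{eq:Gamma}
\frac{b_jb_j^\circ}n\tr G_j^\circ\Sigma G_jA\Sigma\approx\Gamma_2,\qquad
\frac{b_jb_j^\circ}n\sum_i(\Sigma^{1/2}G_jA\Sigma^{1/2})_{ii}(\Sigma^{1/2}G_j^\circ\Sigma^{1/2})_{ii}\approx\Gamma_4 .
\end{equation}
Lemma \ref{lem:apriori} and \eqref{eq:SM} give $b_j=-zm+O_*(n^{-1})$. The second relation then follows from the last bound of that lemma, because $B=-m\Sigma A$ and $\partial_zB=-m'\Sigma A^2$.

Consider the first relation. Within the allowed error, its left side does not depend on $j$, since $G_j$ and $b_j$ may be replaced by $G$ and $-zm$. By \eqref{eq:ld}, it also equals $\beta_j\beta_j^\circ\bx_j^\top G_jA\Sigma G_j^\circ\bx_j$ within that error. The average of this expression over $j$ is
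\[
\frac1n\tr G^\circ QGA\Sigma=\frac1n\tr\frac{zG-z^\circ G^\circ}{z-z^\circ}A\Sigma=\frac1n\tr\frac{A^\circ-A}{z-z^\circ}A\Sigma+O_*(n^{-1}|z|^{-1}).
\]
The last step uses Lemma \ref{lem:apriori} directly if $|z-z^\circ|\ge|\Im z|/4$. Otherwise it uses that lemma and Cauchy's formula on the circle of radius $|\Im z|/2$ about $z$, with the matrix $A\Sigma$ held fixed. Now $A^\circ-A=(m-m^\circ)\Sigma AA^\circ$, and \eqref{eq:psi} gives $(m-m^\circ)/(z-z^\circ)=mm^\circ/(1-\fa)$. Since $\partial_z\fa=m'm^\circ n^{-1}\tr\Sigma^2A^2A^\circ$, the main term equals $\Gamma_2$. This proves \eqref{eq:Gamma}.

\emph{The right side of \eqref{eq:loop}.} Adding $\bx_j$ to the sample changes $\cL(z^\circ)$ by
\[
\log(1+\bx_j^\top G_j^\circ\bx_j)=-\log b_j^\circ+b_j^\circ\sq_j(G_j^\circ)+O_*(n^{-1}).
\]
The Taylor remainder is controlled by the lower bound on $|1+s|$ above. Hence there is $\mathsf e_j$, of modulus one and independent of $\bx_j$, with
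\[
\mathsf e=\mathsf e_j\Big(1+\ii\lambda\int b_j^\circ\sq_j(G_j^\circ)\,\gamma(dz^\circ)\Big)+O_*(n^{-1}).
\]
In particular $\mathsf e-\mathsf e_j=O_*(n^{-1/2})$. By \eqref{eq:ld} and \eqref{eq:SM},
\[
\mathsf D_j(A)=b_j\sq_j(G_jA)-b_j^2\sq_j(G_j)\sq_j(G_jA)+\frac{b_j^2}{n^2}\tr G_j\Sigma G_jA\Sigma+O_*(n^{-3/2}|z|^{-1}).
\]
Multiply the last two displays, apply $\E_j$ using \eqref{eq:qcov} and \eqref{eq:Gamma}, and sum over $j$. With error $O_*(n^{-1/2}|z|^{-1})$, we obtain
\begin{align*}
\sum_j\E[\mathsf e\,\mathsf D_j(A)]&\approx\E[\mathsf e]\Big\{\ii\lambda\int(2\Gamma_2+\kappa_4\Gamma_4)(z,z^\circ)\,\gamma(dz^\circ)-(\Gamma_2+\kappa_4\Gamma_4)(z,z)\Big\}\\
&=\E[\mathsf e]\,\frac m{m'}\,\frac d{dz}\Big\{\mathsf m(z)+\ii\lambda\int\mathsf c(z,z^\circ)\,\gamma(dz^\circ)\Big\}.
\end{align*}

\emph{Conclusion.} Compare this with \eqref{eq:lhs} and multiply by $m'/m$. The result is
\[
\E[\mathsf e\,\cL'(z)]=\E[\mathsf e]\,\frac d{dz}\Big\{\mathsf m(z)+\ii\lambda\int\mathsf c(z,z^\circ)\,\gamma(dz^\circ)\Big\}+O_*(n^{-1/2}|z|^{-2}).
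\]
The vertical ray from $z$ away from the real axis stays in $\cD$, and $\cL$, $\mathsf m$ and $\mathsf c$ vanish at infinity. Integrate along this ray and then against $\gamma$. For $\varphi(\lambda)=\E[\mathsf e]$ we get
\[
\varphi'(\lambda)=(\ii\mathfrak M-\lambda\mathfrak V)\varphi(\lambda)+O(n^{-1/2}\ell^D),
\]
uniformly for bounded $\lambda$. Since $\mathfrak M$ is real, $\mathfrak V\ge0$ and $\varphi(0)=1$, solving this equation proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Fix $L$. The assumption on $r_0$ gives
\begin{equation}\label{eq:wsmall}
w=o(\log^{-2}n),\qquad wNKe^L\to0,\qquad r/n\le w^3 .
\end{equation}
We use two lemmas, proved in Section \ref{app:aux}. The first describes the weights. Let
\[
h(x)=\frac1\pi\int\arg(u-x)\,\nu(du),\qquad x\in\R .
\]

\begin{lemma}\label{lem:weights}
Under the assumptions of Theorem \ref{thm:upper}, for fixed $L\ge1$ and large $n$:
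\begin{enumerate}[(a)]
\item $\|\nu\|\le C\log\log n$ and $\|\nu-\nu_\cU\|\le n^{-3}$;
\item $|h|+|h'|+|h''|\le n^{-3}$ on $(-\infty,-\tau^2]$;
\item $|h(x)-1|\le e\,2^{-N}/L+n^{-3}$ for $x\ge-1/(2NKe^L)$;
\item $\pi^{-2}\iint g\,d\nu_\cU\,d\nu_\cU\le2/L+C/L^2+o(1)$, where $C$ is absolute.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:root}
With probability $1-o(1)$, the following hold for all $u$ with $|u|\le3\tau^{-2}$ and $\Im u\ge w$.
\begin{enumerate}[(a)]
\item If $\Im\psi(u)\ge w^2$ or $\Im\widehat z(u)\ge w^2$, then $|\widehat z(u)-\psi(u)|\le\ell^D/n$.
\item If $1-\fa(u,\bar u)\ge w$, then
\[
\widehat\Theta(u)-\Theta(u)=\frac1\pi\Im\Big[\cL(\psi(u))-\frac12\log\big(1-\fa(u,u)\big)\Big]+O(\ell^D/n).
\]
\end{enumerate}
\end{lemma}

\emph{Step 1: locating the threshold.} By \eqref{eq:threshold} and Definition \ref{def:class}, $\sic\le\sigma_1(1+\sqrt\phi)\le\tau^{-2}$ and $\sic-\sigma_1\ge\tau^2$. Let $\Re u=x\ge\sic$ and $\Im u\ge w$. Since $(\sic-\sigma_i)/(x-\sigma_i)\le\sic/x$, the noise eigenvalues contribute at most $\sic/x$ to $\fa(u,\bar u)$. The spikes contribute at most $r\tau^{-2}/(nw^2)\le\tau^{-2}w$. By the choice of $C_1$,
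\begin{equation}\label{eq:observable}
1-\fa(u,\bar u)\ge2w\qquad\text{if }\Re u\ge\sic+C_1w\text{ and }\Im u\ge w .
\end{equation}
By \eqref{eq:psi} and Lemma \ref{lem:root}(a), $\widehat x<\sic+C_1w$ with probability $1-o(1)$.

Next take $u=x+\ii w$, where $x$ is the grid point in $(\sic-w,\sic]$. Then
\[
\fa(u,\bar u)\ge\frac1n\sum_{i>r}\frac{\sigma_i^2}{(\sic-\sigma_i)^2+w^2}\ge1-Cw^2-Cr/n,
\]
so $\Im\psi(u)\le Cw^3$. Lemma \ref{lem:root}(a) then forces $\Im\widehat z(u)\le w^2$, and hence $\widehat x>\sic-w$. So, with probability $1-o(1)$, $\widehat\sigma$ belongs to the deterministic set
\[
\mathcal S=w\mathbb Z\cap[\sic+C_1w,\ \sic+(2C_1+1)w],
\]
which has at most $C_1+2$ elements. It suffices to bound $\Pb(|T(s)-r|\ge1/2)$ for each $s\in\mathcal S$.

\emph{Step 2: the deterministic part.} Since $0\le\Theta\le p$, Lemma \ref{lem:weights}(a) gives
\[
\int\Theta(s+u)\,\nu_\cU(du)=\sum_{i=1}^ph(\ts_i-s)+o(1).
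\]
The noise eigenvalues contribute $o(1)$, by part (b). For a spike, $\ts_i-s\ge-\ft-(2C_1+1)w$. If $c$ is small enough, this is at least $-1/(2NKe^L)$, by \eqref{eq:wsmall} and the assumption on $\varepsilon_n$. Since $2^N\ge r_0$, part (c) gives
\begin{equation}\label{eq:bias}
\Big|\int\Theta(s+u)\,\nu_\cU(du)-r\Big|\le e/L+o(1).
\end{equation}

\emph{Step 3: the random part.} Let $\nu_s$ be the translate of $\nu_\cU$ by $s$. By \eqref{eq:observable}, Lemma \ref{lem:root}(b) applies on its support, and $\psi$ maps that support into $\cD$. Apply Theorem \ref{thm:clt} to
\[
\int\cL\,d\gamma=\frac1\pi\int\Im\cL(\psi(u))\,\nu_s(du).
\]
The logarithmic part of $\mathfrak M$ is cancelled by the correction in Lemma \ref{lem:root}(b). The fourth cumulant contributes
\begin{equation}\label{eq:k4}
-\frac{\kappa_4}{2\pi n}\sum_i\int\Im\big(B_{ii}^2\big)\,d\nu_s\ \text{ to }\mathfrak M,\qquad\frac{\kappa_4}n\sum_i\Big(\frac1\pi\int\Im B_{ii}\,d\nu_s\Big)^2\ \text{ to }\mathfrak V .
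\end{equation}

We show that both terms are $o(1)$. Write $B=B^0+B^1$, where $B^1$ collects the spike directions. On the support of $\nu_s$ we have $|B^0_{ii}|+|B^1_{ii}|\le C/w$ and $n^{-1}\sum_i|B^1_{ii}|\le Cr/(nw)\le Cw^2$. Replacing $B$ by $B^0$ therefore changes \eqref{eq:k4} by $O(w(1+\|\nu\|)^2)=o(1)$. Next,
\[
B^0_{ii}(u)=\sum_{k>r}\bv_k(i)^2\frac{\sigma_k}{u-\sigma_k},\qquad\sum_k\bv_k(i)^2=1 .
\]
For $\sigma\le\sigma_1$ and $k=1,2$, differentiating the definition of $h$ gives
\[
\frac1\pi\int\Im(u-\sigma)^{-k}\,\nu_s(du)=-h^{(k)}(\sigma-s)+O(n^{-3})=O(n^{-3}).
\]
The product $(u-\sigma)^{-1}(u-\sigma')^{-1}$ is the average of $(u-x)^{-2}$ over $x$ between $\sigma$ and $\sigma'$. Hence both terms in \eqref{eq:k4} are $o(1)$.

By \eqref{eq:psi}, the rest of $\mathfrak V$ is
\[
\frac1{\pi^2}\iint\log\Big|\frac{1-\fa(u,u^\circ)}{1-\fa(u,\bar u^\circ)}\Big|\,d\nu_s\,d\nu_s=\frac1{\pi^2}\iint\big[g(u,u^\circ)-g(\psi(u),\psi(u^\circ))\big]\,d\nu_s\,d\nu_s .
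\]
Both integrals on the right converge absolutely, since $\psi$ is bi-Lipschitz on the support by \eqref{eq:psi} and \eqref{eq:observable}. The Green kernel is positive definite, so the subtracted integral is nonnegative. Lemma \ref{lem:weights}(d) now gives $\mathfrak V\le2/L+C/L^2+o(1)$.

\emph{Step 4: conclusion.} Take any sequence of models and entry distributions. Along a subsequence, $T(s)-r$ converges to a normal law with mean at most $e/L$ in absolute value and variance at most $2/L+C/L^2$. For $L\ge L_0$, the left side of \eqref{eq:upper} is thus at most
\[
2(C_1+2)\,\overline\Phi\Big(\frac{1/2-e/L}{\sqrt{2/L+C/L^2}}\Big)\le CL^{-1/2}e^{-L/16}.
\]
If $\varepsilon_n\to0$, this holds for every fixed $L\ge L_0$, and a diagonal argument produces $L_n$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Decreasing $\ft$ shrinks the class, and $V(\cdot)$ is continuous. So we may assume $\varepsilon_n=\varepsilon$ for all $n$. Put $t=\ft/(10\sqrt\phi)$. Then $t\to0$ and $1/t=O(\log^2n)$.

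Let $P$ be the law of the Gaussian sample with $\Sigma=I$. In this proof $\psi$, $\fa$ and $\cL$ refer to $\Sigma=I$ unless stated otherwise. For $\theta>0$ with $\theta\ne1$, define
\[
y_\theta=\frac{1-\theta}{1+\theta},\qquad u_\theta=1+\frac{\sqrt\phi}{y_\theta},\qquad z_\theta=\psi(u_\theta)=(1+\sqrt\phi)^2+\frac{4\sqrt\phi\,\theta^2}{1-\theta^2}.
\]
Then
\begin{equation}\label{eq:awhite}
1-\fa(u_\theta,u_{\theta'})=1-y_\theta y_{\theta'}=\frac{2(\theta+\theta')}{(1+\theta)(1+\theta')} .
\end{equation}
In particular $\psi'(u_\theta)>0$, so $u(\cdot)$ extends analytically to $z_\theta$ with value $u_\theta$. We use the intervals
\[
I_1=[t,2t],\qquad I_2=[1+c_2,1+2c_2].
\]
Here $c_2=c_2(\tau)\le1/2$ is so small that $z_\theta\le-1$ and $\sqrt\phi\,|y_\theta|\le1/4$ on $I_2$.

\emph{Step 1: a signed measure of small energy.} For a signed measure $\alpha$ on $I_1\cup I_2$ of total mass zero, put $R_\alpha(\zeta)=\int(\zeta+\theta)^{-1}\alpha(d\theta)$ and
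\begin{equation}\label{eq:energy}
\begin{split}
\mathcal E(\alpha)=-\frac12\iint\log(\theta+\theta')\,d\alpha\,d\alpha&=\frac12\int_0^\infty\Big(\int e^{-\xi\theta}\alpha(d\theta)\Big)^2\frac{d\xi}\xi\\
&=\frac1{2\pi}\iint_{\Re\zeta>0}|R_\alpha|^2 .
\end{split}
\end{equation}
The equalities follow from Frullani's integral and Plancherel's theorem. In particular, $\sqrt{\mathcal E}$ satisfies the triangle inequality.

Let $c_1=c_1(\tau)>0$ be small and put $K_1=\lfloor c_1\log n\rfloor$. Put $N_1=1$ if $r_0$ is fixed, and $N_1=\lfloor c_1\log r_0\rfloor$ otherwise. Then $K_1N_1t/\varepsilon$ lies between two positive constants of the kind allowed in the theorem. Take the nodes $\theta_j=t(1+j/N_1)\in I_1$ and $\vartheta_l=1+c_2(1+l/K_1)\in I_2$. Define $\alpha$ by the partial fraction expansion of
\begin{equation}\label{eq:R}
R_\alpha(\zeta)=\frac{\mathsf a}\zeta\prod_{j=1}^{N_1}\frac\zeta{\zeta+\theta_j}\prod_{l=1}^{K_1}\frac{\vartheta_l}{\zeta+\vartheta_l}.
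\end{equation}
This function has no pole at $0$ and is $O(|\zeta|^{-2})$ at infinity. So $\alpha$ is supported on the nodes and has total mass zero.

Write $\prod_l(1-\theta/\vartheta_l)^{-1}=\sum_kd_k\theta^k$. Then $d_k\ge0$, $d_0=1$ and $d_1\ge K_1/2$. Summing the residues at the points $-\theta_j$ gives
\[
\alpha(I_1)=\mathsf a\sum_kd_k\sum_j\frac{\theta_j^{N_1-1+k}}{\prod_{i\ne j}(\theta_j-\theta_i)}=\mathsf a\sum_kd_k\mathsf h_k(\theta_1,\dots,\theta_{N_1}),
\]
where $\mathsf h_k$ is the complete homogeneous symmetric polynomial. We choose $\mathsf a$ so that $\alpha(I_1)=1$, and hence $\alpha(I_2)=-1$. The terms $k=0,1$ show that $0<\mathsf a\le(1+K_1N_1t/2)^{-1}$.

For $\zeta=\rho e^{\ii\omega}$ with $|\omega|<\pi/2$, \eqref{eq:R} gives
\[
|R_\alpha(\zeta)|\le\frac{\mathsf a}{\rho\,(1+N_1t\rho^{-1}\cos\omega)(1+\frac12K_1\rho\cos\omega)} .
\]
We have $\int_{-\pi/2}^{\pi/2}(1+x\cos\omega)^{-2}d\omega\le C/x$. So the regions $\rho\le N_1t$ and $\rho\ge1/K_1$ each contribute at most $C\mathsf a^2$ to $\iint|R_\alpha|^2$. The region between them contributes at most $\pi\mathsf a^2\log_+(1/(K_1N_1t))$. Thus
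\begin{equation}\label{eq:Ebound}
\mathcal E(\alpha)\le V(\varepsilon).
\end{equation}

We now make the masses integers. For $k$ equally spaced nodes with spacing $d/k$, the product of the distances from one node to the others is at least $(d/2e)^{k-1}$. Also $K_1t=O(1)$ and $N_1t\to0$. The residues in \eqref{eq:R} therefore satisfy
\[
|\alpha|(I_1)\le C_\varepsilon e^{CN_1},\qquad|\alpha|(I_2)\le e^{CK_1},
\]
where $C$ depends only on $\tau$. Apply Lemma \ref{lem:round} on $I_2$ with $\epsilon=2^{-K_1}$. If $r_0\to\infty$, apply it also on $I_1$ with $\epsilon=2^{-N_1}$. If $r_0$ is fixed, $\alpha$ is already a unit mass on $I_1$.

Rounding on an interval contained in $[d,2d]$ changes $R_\alpha(\zeta)$ by at most $2\epsilon d^2/|\zeta+d|^3$. This change has energy $O(\epsilon^2)=o(1)$. If $c_1$ is small enough, we obtain an integer-valued measure $\alpha'$ with
\begin{equation}\label{eq:alpha}
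\begin{gathered}
\alpha'(I_1)=1=-\alpha'(I_2),\qquad|\alpha'|(I_1)<r_0,\\
\|\alpha'\|\le n^{\delta/5},\qquad\mathcal E(\alpha')\le V(\varepsilon)+o(1).
\end{gathered}
\end{equation}
Write $\alpha'=\alpha_+-\alpha_-$ for its Jordan decomposition and put $k_\pm=\alpha_\pm(I_1)$. Then $k_+=k_-+1<r_0$. Passing to a subsequence, we may assume $\mathcal E(\alpha')\to V\le V(\varepsilon)$.

\emph{Step 2: two tilted laws.} Let $\Omega=\{\mu_1\le z_{t/2}\}$. Lemma \ref{lem:norm} with $u=u_{t/4}$ gives $P(\Omega^c)\le e^{-cnt^4}$. For $\theta\in I_1\cup I_2$ and $x\ge0$, let
\[
F_\theta(x)=\chi\Big(\frac{z_{3t/4}-x}{z_{3t/4}-z_{t/2}}\Big)\log\Big(1-\frac x{z_\theta}\Big),
\]
understood as $0$ for $x\ge z_{3t/4}$. Its first two derivatives are bounded by a power of $\log n$. Define
\[
\Psi_\pm=-\frac12\int\tr F_\theta(Q)\,\alpha_\pm(d\theta),\qquad dP_\pm=\frac{e^{\Psi_\pm}}{\E_Pe^{\Psi_\pm}}\,dP .
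\]
Let $Z=(\mathbf z_1,\dots,\mathbf z_n)$, and let $\mathcal H$ be the symmetric matrix with off-diagonal blocks $n^{-1/2}Z$ and $n^{-1/2}Z^\top$ and zero diagonal blocks. Then $\tr F_\theta(Q)=\frac12\tr F_\theta(\mathcal H^2)$. For a $C^2$ function $f$, the map $\mathcal H\mapsto\tr f(\mathcal H)$ has gradient $f'(\mathcal H)$ and Hessian of norm at most $\sup|f''|$. Hence, as functions of $Z$,
\[
|\nabla\Psi_\pm|\le n^\delta,\qquad\|\nabla^2\Psi_\pm\|\le n^{\delta-1}.
\]
Lemma \ref{lem:laplace} therefore applies, with error $o(1)$, to every linear combination of $\Psi_+$ and $\Psi_-$ with bounded coefficients. It also shows that
\begin{equation}\label{eq:transfer}
P(S)\le e^{-\sqrt n}\quad\Longrightarrow\quad P_\pm(S)\to0 .
\end{equation}

Let $\Xi=\Psi_+-\Psi_-$. We claim that $\Var_P\Xi\to V$. Put $\eta=n^{-\delta}$ and
\[
\Xi'=-\frac12\int\Re\cL(z_\theta+\ii\eta)\,\alpha'(d\theta).
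\]
Up to a constant, $\Xi-\Xi'=\tr F(Q)$ for a function with $|F'|\le C\|\alpha'\|\eta t^{-4}=o(1)$ on $[0,z_{t/2}]$ and $|F'|\le\ell$ on $[0,\infty)$. The Gaussian Poincar\'e inequality gives
\[
\Var_P(\Xi-\Xi')\le4n^{-1}\E_P\tr QF'(Q)^2\to0 .
\]
Apply Theorem \ref{thm:clt} to $\Xi'$. By \eqref{eq:awhite}, \eqref{eq:energy} and the zero total mass of $\alpha'$, its variance parameter is
\[
\mathfrak V=\mathcal E(\alpha')+O(\|\alpha'\|^2\eta t^{-C})\to V.
\]
So $\Xi$, shifted by constants, converges in law to $\mathcal N(0,V)$. On the other hand, by Lemma \ref{lem:laplace}, the moment generating function of $(\Xi-\E_P\Xi)/(1+\Var_P\Xi)^{1/2}$ is asymptotically that of a centered normal law with the same variance. This excludes $\Var_P\Xi\to\infty$ along any subsequence, and identifies every finite limit point of $\Var_P\Xi$ as $V$. The claim follows.

Now apply Lemma \ref{lem:laplace} to $\Psi_-+\lambda\Xi$, to $\Psi_-$ and to $\Psi_+$. For every real $\lambda$,
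\[
\E_{P_-}\big[(dP_+/dP_-)^\lambda\big]=\frac{\E_Pe^{\Psi_-+\lambda\Xi}}{(\E_Pe^{\Psi_-})^{1-\lambda}(\E_Pe^{\Psi_+})^\lambda}\longrightarrow e^{\lambda(\lambda-1)V/2}.
\]
Under $P_-$, the log-likelihood ratio thus converges in law to $\mathcal N(-V/2,V)$. Therefore
\begin{equation}\label{eq:TV}
1-d_{\mathrm{TV}}(P_+,P_-)=\E_{P_-}\min\{1,dP_+/dP_-\}\longrightarrow2\overline\Phi(\sqrt V/2).
\end{equation}

\emph{Step 3: the tilted laws are close to mixtures over the class.} Fix a sign and write $k=k_\pm$. List the atoms of $\alpha_\pm$ with multiplicity, those in $I_1$ first. Let $y_j,u_j,z_j$, for $1\le j\le k'$, be the corresponding values of $y_\theta,u_\theta,z_\theta$. Here $k'\le n^{\delta/5}$. For the sample $Y$ and $\bg=(\bg_1,\dots,\bg_{k'})\in(\R^p)^{k'}$, consider the $\sigma$-finite measure
\[
\mathbb W(dY,d\bg)=P(dY)\prod_{j=1}^{k'}\exp\Big\{-\frac12\bg_j^\top(I-Q/z_j)\bg_j\Big\}\,d\bg_j ,
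\]
and put
\[
\Sigma_\bg^{-1}=I-\frac1n\sum_{j=1}^{k'}\frac{\bg_j\bg_j^\top}{z_j}.
\]
Let $\mathcal A$ be the set of $\bg$ for which this matrix is positive definite, $\Sigma_\bg$ has exactly $k$ eigenvalues in $[1+\sqrt\phi-\ft,1+\sqrt\phi]$, and its other eigenvalues lie in $[1/2,1]$.

For $\bg\in\mathcal A$, replace those $k$ eigenvalues by $1$ to obtain $\Sigma_0$. All but $k'$ eigenvalues of $\Sigma_0$ equal $1$, and none exceeds $1$. By \eqref{eq:threshold}, its threshold lies in $[1+\sqrt{\phi-k'/n},\,1+\sqrt\phi]$. For $\tau\le1/4$ we have $(1-\tau)(1+\sqrt\tau)>1$ and $1+\tau^{-1/2}\le\tau^{-1}$. So $\Sigma_\bg$ is a model in $\mathcal C(r_0,\ft)$ with $r=k$, of the restricted kind named in the theorem.

We condition $\mathbb W$ in two ways.
\begin{itemize}
\item The density of $P$ is proportional to $e^{-n\tr Q/2}$. So $\mathbb W(\mathcal A)<\infty$, and under $\mathbb W(\cdot\mid\mathcal A)$ the sample is i.i.d.\ $\mathcal N(0,\Sigma_\bg)$ given $\bg$. The law $\overline P_\pm$ of the sample is thus a mixture of models with $k$ spikes.
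\item Integrating out $\bg$ shows that $0<\mathbb W(\Omega)<\infty$. Under $\mathbb W(\cdot\mid\Omega)$ the sample has law $P_\pm(\cdot\mid\Omega)$. Given the sample, the $\bg_j$ are independent with laws $\mathcal N(0,(I-Q/z_j)^{-1})$.
\end{itemize}
We will show that $\mathbb W(\mathcal A\mid\Omega)\to1$, which also gives $\mathbb W(\mathcal A)>0$, and that $\mathbb W(\Omega\mid\mathcal A)\to1$. Then the two conditioned measures are close in total variation. Since $P_\pm(\Omega)\to1$ by \eqref{eq:transfer}, it will follow that
\begin{equation}\label{eq:mix}
d_{\mathrm{TV}}(\overline P_\pm,P_\pm)\to0 .
\end{equation}

To prove the first limit, note that $\widehat m(z_j+\ii\eta)$ is a Lipschitz function of $Z$ with constant $C/(n\eta^2)$. By Gaussian concentration and Lemma \ref{lem:apriori}, it is within $\eta$ of $m(z_j+\ii\eta)$ for all $j$, outside an event of $P$-probability at most $e^{-\sqrt n}$. On $\Omega$, replacing $z_j+\ii\eta$ by $z_j$ costs $O(\eta t^{-4})$. By \eqref{eq:transfer}, with probability tending to one under $\mathbb W(\cdot\mid\Omega)$,
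\[
\frac1n\tr(I-Q/z_j)^{-1}=\frac{\phi u_j}{u_j-1}+o(t)\qquad\text{uniformly in }j .
\]
On $\Omega$ the covariance matrices of the $\bg_j$ have norm $O(t^{-2})$. So each entry of the Gram matrix $\mathsf G=(\bg_j^\top\bg_l/n)$ has conditional variance $O(t^{-4}/n)$. As $k'\le n^{\delta/5}$, Chebyshev's inequality gives
\[
\big\|\mathsf G-\operatorname{diag}\big(\phi u_j/(u_j-1)\big)\big\|=o(t)
\]
with probability tending to one. The diagonal entries here are bounded above and below by positive constants.

The nonzero eigenvalues of $I-\Sigma_\bg^{-1}$ are those of $\mathsf G^{1/2}\operatorname{diag}(1/z_j)\mathsf G^{1/2}$. By Weyl's inequality, the eigenvalues of $\Sigma_\bg^{-1}$ other than $1$ are
\[
1-\frac{\phi u_j}{z_j(u_j-1)}+o(t)=\frac1{1+\sqrt\phi\,y_j}+o(t),\qquad1\le j\le k' .
\]
For $j\le k$ we have $1-4t\le y_j\le1-t$. For $j>k$ we have $-1/4\le\sqrt\phi\,y_j\le-c$. Since $4\sqrt\phi\,t=0.4\,\ft$, it follows that $\bg\in\mathcal A$.

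To prove the second limit, let $\bg\in\mathcal A$. The function $\psi$ associated with $\Sigma_\bg$ satisfies
\[
\psi(u_{t/4})\le z_{t/4}+Ck/(nt)=z_{t/4}+o(t^2).
\]
By Lemma \ref{lem:norm}, $\Omega^c$ has probability at most $e^{-cnt^4}$ under $\mathcal N(0,\Sigma_\bg)^{\otimes n}$. This proves \eqref{eq:mix}.

\emph{Step 4: conclusion.} For every estimator, the maximal error probability over the restricted class is at least
\[
\tfrac12\big[\overline P_+(\widehat r\ne k_+)+\overline P_-(\widehat r\ne k_-)\big]\ge\tfrac12\big[1-d_{\mathrm{TV}}(\overline P_+,\overline P_-)\big].
\]
By \eqref{eq:TV} and \eqref{eq:mix}, the right side tends to $\overline\Phi(\sqrt V/2)\ge\overline\Phi(\sqrt{V(\varepsilon)}/2)$. The argument applies inside every subsequence, which proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:minimax}}

Every subsequence has a further subsequence along which $r_0$ is constant or tends to infinity. So Theorem \ref{thm:lower} gives the necessity in (i). It also gives (ii), because $V(\varepsilon)\to0$ as $\varepsilon\to\infty$. The sufficiency in (i) is part of Theorem \ref{thm:upper}. For the upper bound in (iii), take $L=\log(c/\varepsilon)$ in \eqref{eq:upper}. For the lower bound, use $V(\varepsilon)\le\frac12\log(1/\varepsilon)+C$ and $\overline\Phi(x)\asymp x^{-1}e^{-x^2/2}$ for $x\ge1$. \qed

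\section{Proofs of some auxiliary lemmas}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:apriori}}

We first bound the fluctuations. By \eqref{eq:SM}, $\tr(G-G_j)H=-\beta_j\bx_j^\top G_jHG_j\bx_j$. By \eqref{eq:det} and \eqref{eq:ld}, this is within $O_*(n^{-1/2}|z|^{-2})$ of a quantity independent of $\bx_j$. If $H$ has rank one, it is itself $O_*(n^{-1}|z|^{-2})$. Reveal the columns one at a time and apply Burkholder's inequality. This gives
\begin{equation}\label{eq:fluct}
\tr(G-\E G)H=O_*(|z|^{-2}),\qquad\mathbf a^\top(G-\E G)\mathbf b=O_*(n^{-1/2}|z|^{-2}).
\end{equation}

Next let $\bar m=\E\widehat m$ and $\bar A=(I+\bar m\Sigma)^{-1}$. As in \eqref{eq:det}, $\|\bar A\|=O_*(1)$ and $1/\bar m=O_*(|z|)$. For deterministic $H$ we have $\E[\beta_j\sq_j(G_jH)]=\E[(\beta_j-b_j)\sq_j(G_jH)]$. Hence $\E\mathsf D_j(H\bar A)$ is $O_*(n^{-1}|z|^{-1})$ in general, and $O_*(n^{-3/2})$ if $H$ has rank one. Take expectations in \eqref{eq:loop} for the matrix $H\bar A$, and use \eqref{eq:fluct} to replace $\widehat m$ by $\bar m$. We get
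\begin{equation}\label{eq:mean}
\tr(z\E G+\bar A)H=O_*(|z|^{-1}),\qquad\mathbf a^\top(z\E G+\bar A)\mathbf b=O_*(n^{-1/2}).
\end{equation}
For $H=I$, the first expression equals $n\bar m(z-z')$, where $z'=\psi(-1/\bar m)$. So $z'-z=O_*(n^{-1})$, which is smaller than $|\Im z|/2$. As in \cite{HT05}, uniqueness of the solution of $\psi(u)=z'$ now gives $\bar m=m(z')$. Thus $\bar m-m=O_*(n^{-1}|z|^{-2})$ and $\|\bar A-A\|=O_*(n^{-1})$. Combining these with \eqref{eq:fluct} and \eqref{eq:mean} proves the lemma. Replacing $\ell$ by $4\ell$ changes only constants. \qed

\subsection{Proof of Lemma \ref{lem:weights}}

\emph{Bounds on $W$.} For $\Re\lambda\ge0$ put $q=N\lambda/(1+N\lambda)$. Then $|q|\le\min\{1,N|\lambda|\}$ and $|\lambda-\lambda q^N|\le N|\lambda||1-q|\le1$. Therefore
\begin{equation}\label{eq:J}
|J(\lambda)|\le e^{1-\Re\lambda},\qquad|J(\lambda)-1|\le e|\lambda|\min\{1,N|\lambda|\}^N .
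\end{equation}
For $\Re\zeta\ge0$, the number $\lambda=\log(1+\zeta)$ satisfies $\Re\lambda\ge0$ and $|\lambda|\le|\zeta|$. Differentiating \eqref{eq:W} gives
\[
W'(\zeta)=\frac{J(Ke^L\lambda)-J(K\lambda)}{L\lambda(1+\zeta)} .
\]
By \eqref{eq:J}, $|W(\zeta)|\le e|1+\zeta|^{-K}$ and
\begin{equation}\label{eq:Wprime}
|W'(\zeta)|\le C\min\Big\{Ke^L(NKe^L|\zeta|)^N,\ Ke^L,\ \frac{|1+\zeta|^{-K}}{|\zeta|}\Big\}.
\end{equation}
It follows that
\begin{equation}\label{eq:flat}
|W'(\zeta)|\le n^{-4}\quad\text{for }|\zeta|\le3w .
\end{equation}
Indeed, if $r_0\le\sqrt n$, then $3wNKe^L\le n^{-\delta/2}$ and $N\ge10/\delta$. If $r_0>\sqrt n$, then $3wNKe^L\to0$ and $N\ge\log n$.

Write $J=\mathbf 1_{\{|\lambda|\le1\}}+J_1$. By \eqref{eq:J}, $\iint_{\Re\lambda>0}(|J_1|+|J_1|^2)|\lambda|^{-2}$ is at most an absolute constant. The map $\zeta\mapsto K\log(1+\zeta)$ is injective and maps the right half-plane into itself. So a change of variables gives
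\begin{equation}\label{eq:Wenergy}
\iint_{\Re\zeta>0}|W'|^2\le\frac1{L^2}\iint_{\Re\lambda>0}\frac{|J(e^L\lambda)-J(\lambda)|^2}{|\lambda|^2}\le\frac{\pi L+C}{L^2}.
\end{equation}

\emph{Part (a).} For $x\ge0$ let $\varpi(x)=\sup_{0\le y\le2w}|W'(x-\ii y)|$. Since $W$ is real on $[0,\infty)$, we have $|\Im W(x-\ii y)|\le2w\varpi(x)$ on the strip. There, for $x>0$,
\begin{equation}\label{eq:strip}
|\nabla v|\le C\varpi(x),\qquad|\Delta v|\le C\varpi(x)/w .
\end{equation}
Together with \eqref{eq:Wprime}, this gives $\|\nu\|\le C\log(Ke^L)$. Outside $\cU$, the measure $\nu$ is carried by $\{|u|\le2w\}\cup\{|u|\ge1\}$, because $v=0$ when $x\ge w$ and $y\le w$. Its variation on these two sets is at most $n^{-3}$ in total, by \eqref{eq:flat} and \eqref{eq:Wprime}.

\emph{Parts (b) and (c).} The function $v$ is Lipschitz, vanishes on $\R$ and decays at infinity together with its gradient. Hence $v=\frac1{2\pi}\int g(\cdot,u)\,\nu(du)$. For almost every real $x$,
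\[
\partial_yv(x)=\frac1\pi\int\frac{\Im u}{|u-x|^2}\,\nu(du),\qquad\text{and so}\qquad h(x)=\int_{-\infty}^x\partial_yv(x')\,dx' .
\]
By \eqref{eq:v}, $\partial_yv(x)=-W'(|x|)(1-\chi(x/w))$. Thus $h(x)=W(-x)$ for $x\le0$. Since $W(0)=1$, \eqref{eq:flat} gives $|h(x)-1|\le n^{-3}$ for $x\ge0$.

The choice of $K$ gives $|W(\zeta)|\le n^{-4}$ for $\Re\zeta\ge\tau^2/2$. Cauchy's estimates then prove (b). For $0\le x\le1/(2NKe^L)$, \eqref{eq:J} gives
\[
|W(x)-1|\le\frac eL\int_K^{Ke^L}x\,2^{-N}d\xi\le\frac{e\,2^{-N}}L,
\]
which proves (c).

\emph{Part (d).} Green's identity gives $\iint g\,d\nu\,d\nu=2\pi\iint_{\C_+}|\nabla v|^2$. The part of the last integral outside the strip is at most the left side of \eqref{eq:Wenergy}. By \eqref{eq:strip} and \eqref{eq:Wprime}, the part inside the strip is at most $Cw\int\varpi^2\le CwKe^L=o(1)$. The bounds on the densities of $\nu$ also give $\sup_u\int g(u,\cdot)\,d|\nu|\le\ell$. By (a), replacing $\nu$ with $\nu_\cU$ changes the energy by $o(1)$. \qed

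\subsection{Proof of Lemma \ref{lem:root}}

Use Lemma \ref{lem:apriori}, Markov's inequality with a high moment, a union bound over a grid of mesh $n^{-2}$, and Cauchy's estimate. With probability $1-o(1)$ we have $\tr Q\le Cn$ and
\[
|\widehat m-m|+|\widehat m'-m'|\le\ell^D/n\qquad\text{on }\cD\cap\{|z|\le\ell\}.
\]
We work on this event. By \eqref{eq:psi}, $\psi$ is Lipschitz with constant $Cw^{-2}$ on $\{\Im u\ge w/2\}$.

Let $z$ be any solution of $\widehat m(z)=-1/u$ with $\Im z\ge w^2/2$. Since $|z\widehat m(z)|\le1+\tr Q/(n\Im z)$, we have $|z|\le Cw^{-2}$, and so $z\in\cD$. Hence $|u(z)-u|\le\ell^D/n$. Applying $\psi$ gives $|z-\psi(u)|\le\ell^D/n$. This proves (a) whenever $\Im\widehat z(u)\ge w^2/2$.

Now suppose $\Im\psi(u)\ge w^2$, so that $m(\psi(u))=-1/u$. On the circle $|z-\psi(u)|=w^2/2$, the Lipschitz bound gives $|u(z)-u|\ge cw^4$. Thus $|m(z)+1/u|\ge\ell^{-D}>|\widehat m(z)-m(z)|$ there. By Rouch\'e's theorem, $\widehat m+1/u$ has a zero inside the circle. So $\Im\widehat z(u)\ge w^2/2$, and (a) follows.

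For (b), part (a) applies by \eqref{eq:psi}. Put $z=\psi(u)$ and
\[
\mathcal F(z')=\sum_{j=1}^n\log(z'-\mu_j)+n(1-z'/u)+(p-n)\log u .
\]
Then $\mathcal F'(\widehat z)=0$, and $|\mathcal F''|\le n\ell^D$ between $z$ and $\widehat z$. So $\mathcal F(\widehat z)=\mathcal F(z)+O(\ell^D/n)$. By \eqref{eq:logdet},
\[
\mathcal F(z)=\cL(z)+\sum_i\log(u-\ts_i).
\]
Finally, $u^2m'(z)=1/\psi'(u)$, where $\psi'(u)=1-\fa(u,u)$ has real part at least $w$ and modulus at most $2$. Hence
\[
\arg\big(u^2\widehat m'(\widehat z)\big)=-\arg\big(1-\fa(u,u)\big)+O(\ell^D/n).
\]
Taking imaginary parts and comparing with \eqref{eq:Thetahat} proves (b). \qed

\subsection{Proofs of Lemmas \ref{lem:norm}--\ref{lem:round}}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
This is a Gaussian comparison in the style of \cite{Gor85}. Let $\mathbf a$ range over the image of the unit sphere under $\Sigma^{1/2}$, and $\mathbf b$ over the unit sphere of $\R^n$. Compare $\mathbf a^\top Z\mathbf b$ with $|\mathbf a|\,\mathbf h^\top\mathbf b+\bg^\top\mathbf a$, where $\bg$ and $\mathbf h$ are independent standard Gaussian vectors. The squared increments of the second process exceed those of the first by
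\[
(|\mathbf a|-|\mathbf a'|)^2+2(|\mathbf a||\mathbf a'|-\mathbf a^\top\mathbf a')(1-\mathbf b^\top\mathbf b')\ge0 .
\]
The Sudakov--Fernique inequality gives $\E\sqrt{n\mu_1}\le\E\sup_{\mathbf a}(|\mathbf a||\mathbf h|+\bg^\top\mathbf a)$. By Cauchy--Schwarz,
\[
\bg^\top\mathbf a\le(\bg^\top B(u)\bg)^{1/2}(u-|\mathbf a|^2)^{1/2}.
\]
A second application bounds the supremum by $\sqrt u\,(|\mathbf h|^2+\bg^\top B(u)\bg)^{1/2}$. Jensen's inequality yields $\E\sqrt{\mu_1}\le\sqrt{\psi(u)}$. Gaussian concentration completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:laplace}]
We follow the idea of \cite{Ch09}; the Gaussian inequalities used here are in \cite{Led01}. Let $Z'$ be an independent copy of the Gaussian vector $Z$, and put
\[
\Gamma(Z)=\int_0^1\big\langle\nabla\Psi(Z),\ \E_{Z'}\nabla\Psi(sZ+\sqrt{1-s^2}Z')\big\rangle\,ds .
\]
The Gaussian covariance identity gives $\E\Gamma=\Var\Psi$ and $\E[(\Psi-\E\Psi)e^{\lambda\Psi}]=\lambda\E[\Gamma e^{\lambda\Psi}]$. The function $\Gamma$ is $2ab$-Lipschitz.

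By the logarithmic Sobolev inequality, the law tilted by $e^{\lambda\Psi}$ has relative entropy at most $\lambda^2a^2/2$. By the transportation inequality, it is within Wasserstein distance $|\lambda|a$ of the Gaussian law. Hence
\[
\Big|\frac d{d\lambda}\log\E e^{\lambda(\Psi-\E\Psi)}-\lambda\Var\Psi\Big|\le2a^2b\lambda^2 .
\]
Integration over $[0,1]$ proves the first claim. The second follows from Cauchy--Schwarz, $\E e^{2(\Psi-\E\Psi)}\le e^{2a^2}$ and $\E e^{\Psi-\E\Psi}\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Let $\Pi$ be the distribution function of $\alpha$. Divide $I$ into $k=\lceil(2\|\alpha\|+1)/\epsilon\rceil$ equal cells. On each cell, let $\Pi'$ take the two integer values adjacent to the cell average of $\Pi$. Choose the two subintervals on which it takes them so that $\Pi'$ and $\Pi$ have the same integral over the cell. Outside $I$, put $\Pi'=\Pi$, which is integer-valued there.

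Let $\alpha'$ be the measure given by the jumps of $\Pi'$. There are at most $2k+1$ jumps, each of size at most $2\|\alpha\|+2$. This bounds $\|\alpha'\|$. Integration by parts gives
\[
\int F\,d(\alpha-\alpha')=-\int_IF'(\Pi-\Pi').
\]
On each cell we may subtract a constant from $F'$, leaving a function of modulus at most $|I|\sup|F''|/k$. Since $|\Pi-\Pi'|\le2\|\alpha\|+1$, the second bound follows.
\end{proof}

\end{document}
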